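# The Additive Error of All-Budget Laws for Identification with Lies: Square Roots in General, Cube Roots for Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification of one of $M$ hypotheses with a fixed set of probes when up to $e$ answers are corrupted. Exact laws valid for every $e$ are known for tables that contain a matching isolation witness. We determine, up to logarithmic factors, how far the optimum can lie from such a law when no witness matches. Let $\alpha$ be the largest weight of a fractional isolation witness. For every Boolean table, and every many-valued table with $\alpha\ge3$, the optimal number of probes is
$$\alpha(e+1)+O\big(\sqrt{\alpha M}\,\log^2M\big),$$
uniformly in the budget and the number of probes. Explicit tables show that $\sqrt{\alpha M}$ cannot be improved. For Boolean tables with $\alpha=3$, a one-player ordering problem determines the error at large budgets within a logarithmic factor. We apply this to parity probes on $k$ bits. Their optimum exceeds $3e$ by $\min\{\sqrt{e+1},2^{k/3}\}$, up to a factor $O(k^2)$, at every budget. Unrestricted yes/no questions need only $3e+\Theta(k)$.

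**Keywords:** exact learning, Rényi–Ulam game, adversarial errors, query complexity, discrepancy, parity queries

## 1 Introduction

A learner looks for a hidden hypothesis using only the probes on a given list, and an adversary may falsify $e$ of the answers. We ask how accurately one affine formula can describe the optimal number of probes for all $e$ at once.

For unrestricted yes/no questions on $M$ hypotheses, the optimum is $3e+\Theta(\log M)$, as follows from the work of Berlekamp [2]. Bounds are also known for particular restrictions, including comparisons [3, 4] and small sets [7]; see [5] for a survey. General bounds usually lose a multiplicative factor. For example, a noiseless strategy of depth $d$ gives $(d+1)e+d$ [6], whose error can grow linearly with $e$.

Lex [1] proved that the last bound is exact for every budget when the table contains an *isolation witness* of size $d+1$. That paper leaves open how to obtain compact laws for other tables. It names parities and thresholds as remaining cases, and its one unresolved numerical instance is five-bit parity with two errors.

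### 1.1 Contributions

There are three main contributions.

First, we prove a law with an additive error independent of both the budget and the number of probes (Theorem 9). If the slope $\alpha$ is at least three, as it is for every Boolean table, the error is $O(\sqrt{\alpha M}\log^2M)$. Proposition 10 gives tables with error $\Omega(\sqrt{\alpha M})$.

Second, we show that handling answers fixed in advance suffices to handle an adaptive adversary, at a logarithmic cost in the *additive* term (Theorem 6). For Boolean tables of slope three the reduction has a converse (Theorem 7).

Third, we determine the additive term for parities at every budget, up to a polynomial factor in the dimension (Theorem 14). We also settle the instance left open in [1]. Table 1 shows that three different scales occur at the same slope.

**Table 1** Order of $\mathrm{OPT}(e)-3e$ for Boolean tables of slope three, when $e\ge M$.

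| Probes | Lower bound | Upper bound |
|---|---|---|
| All subsets, or thresholds | $\log M$ | $\log M$ |
| Parities | $M^{1/3}$ | $M^{1/3}\log^2M$ |
| Worst table | $M^{1/2}$ | $M^{1/2}\log^2M$ |

The slope is a fractional variant of the extended teaching dimension [9, 10]. The first-order estimate in Proposition 4 is a routine weighted-majority argument [11], with an error that grows as $\sqrt e$. Our subject is the true size of that error. The parity construction uses the conics behind Denniston's maximal arcs [15]. Section 6 gives further attribution.

## 2 Tables, Witnesses, and Slope

### 2.1 The Identification Game

A *table* $A$ assigns an output $A(q,c)$ to each of $Q$ probes $q$ and each of $M\ge3$ classes $c\in\mathcal C$. Any two classes differ on some probe. The table is *Boolean* if its outputs are 0 and 1. A deterministic learner asks probes adaptively, with repetition allowed, and must name the hidden class provided at most $e$ answers are wrong. The least worst-case number of probes is $\mathrm{OPT}_A(e)$.

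An answer *charges* the classes whose output differs from it. Their indicator is its *charge vector*. If class $c$ has received $\mu(c)$ charges, its *demand* is
$$r(c)=\max\{0,e+1-\mu(c)\}.$$
A class is *live* when its demand is positive. The learner can stop when at most one class is live.

We use the *pair bound* [1, Lemma 38]: two live classes $c,c'$ force at least $r(c)+r(c')-1$ further probes. Indeed, the adversary can spare both when they agree, and otherwise charge only the one with larger demand.

We also use Hoeffding's inequality [20]. A sum of independent variables, with ranges of lengths $\ell_i$, exceeds its mean by at least $\sigma$ with probability at most $\exp(-2\sigma^2/\sum\ell_i^2)$. The same bound holds for sampling without replacement. All implicit constants below are absolute.

### 2.2 Fractional Witnesses

**Definition 1** (Fractional witness) A vector $y\in[0,1]^{\mathcal C}$ is a *witness* if every probe has an output whose charge vector $v$ satisfies $y\cdot v\le1$. The *slope* $\alpha$ is the maximum of $\sum_c y(c)$ over witnesses.

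The isolation witnesses of [1] are the zero-one case. Every pair is a witness, so $2\le\alpha\le M$. In a Boolean table every triple is a witness, so $\alpha\ge3$.

**Lemma 2** (Witness bound) *If $y$ is a witness and at least two classes are live, at least $y\cdot r-1$ further probes are needed.*

*Proof* Induct on the optimal remaining depth $n$. Answer an optimal first probe so that the new demands satisfy $y\cdot r'\ge y\cdot r-1$. If at least two classes remain live, induction gives $n-1\ge y\cdot r'-1$. Otherwise $y\cdot r'\le\max_c r(c)\le n$, by the pair bound. $\square$

Thus the *additive error*
$$\Delta_A(e)=\mathrm{OPT}_A(e)-\big(\alpha(e+1)-1\big)$$
is nonnegative. The matched isolation laws of [1] are cases in which it vanishes identically.

For a Boolean table with $M\ge4$, we also have
$$\mathrm{OPT}_A(e)\ge3e+\lfloor\log_2M\rfloor. \tag{1}$$
To see this, answer the first $\lfloor\log_2M\rfloor-2$ probes with the majority among uncharged classes. At least four classes remain uncharged, and Lemma 2 applies to three of them.

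### 2.3 Moves and Covers

A *procedure* may ask probes and also take *virtual steps*. A virtual step charges one chosen class and has a unit charge vector.

**Lemma 3** (Virtual steps) *If a procedure charges every class at least $e+1$ times within $T$ steps, whatever the answers, then $\mathrm{OPT}_A(e)\le T$.*

*Proof* Simulate the procedure, asking only its real probes. The total remaining demand is at most the number of virtual steps. While two classes are live, ask a probe separating them. Each such probe lowers the total demand. $\square$

A *labelling* $f$ selects an output $f(q)$ of each probe. It need not be consistent with any class. Its *moves* are the virtual steps and the probes answered according to $f$. We denote a move by its charge vector.

Consider the linear program that minimises $\sum_vx_v$ over the moves of $f$, subject to $x\ge0$ and $\sum_vx_vv\ge\mathbf1$. Every feasible point of its dual is a witness, and every witness is dual feasible for some $f$. Hence $\alpha$ is the largest optimum of these programs. Scaling up a basic optimal solution gives, for each $f$, a *cover*
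$$\sum_vx_vv\ge\mathbf1,\qquad \sum_vx_v=\alpha,\qquad |\operatorname{supp}x|\le M. \tag{2}$$

**Proposition 4** (First-order bound) $\mathrm{OPT}_A(e)\le\big\lceil\alpha(\sqrt{e+1}+\sqrt{\ln M})^2\big\rceil$.

*Proof* Give class $c$ weight $\exp(-\eta\mu(c))$, counting virtual charges. At each step let $f$ select a heaviest output of each probe. By (2), some move of $f$ charges at least a $1/\alpha$ share of the weight. Take that virtual step or ask that probe. An answer other than $f(q)$ charges a share of at least $1/2\ge1/\alpha$.

Since $1-\exp(-\eta)\ge\eta/(1+\eta)$, each step multiplies the total weight by at most $\exp(-\eta/(\alpha(1+\eta)))$. After $t$ steps, every class therefore satisfies
$$\mu(c)\ge\frac{t}{\alpha(1+\eta)}-\frac{\ln M}{\eta}.$$
Take $\eta=\sqrt{(\ln M)/(e+1)}$ and apply Lemma 3. $\square$

## 3 From Fixed to Adversarial Answers

### 3.1 A Transfer Theorem

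The preceding proof pays a small loss at every weight update. We avoid accumulating these losses by updating only after unexpected answers. Such answers charge enough weight to pay for both the update and an occasional change of plan.

**Definition 5** (Lag) Let $\mathcal Y$ be a set of nonnegative vectors indexed by $\mathcal C$. A sequence of charge vectors has *lag at most $\Lambda$ on $\mathcal Y$* if
$$y\cdot(v_1+\dots+v_t)\ge t-\Lambda\qquad\text{for all }t\ge0,\ y\in\mathcal Y.$$

**Theorem 6** (Transfer) *Suppose every vector in $\mathcal Y$ has total weight $W>2$, and put $\delta=1/2-1/W$. Suppose every labelling has an infinite sequence of moves with lag at most $\Lambda$ on $\mathcal Y$. Then some procedure has lag at most*
$$3\delta^{-2}(\Lambda+W)\ln M$$
*on $\mathcal Y$, whatever the answers. It takes virtual steps only if the given sequences do.*

*Proof* Put $H=\lfloor2\Lambda/(W\delta)\rfloor+1$ and $\eta=\delta/H$. The procedure works in phases and marks certain answers as *deviations*. Class $c$ has weight $\exp(-\eta d(c))$, where $d(c)$ counts the deviations that have charged it.

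At the start of a phase, let $f$ select a heaviest output of each probe. Follow the sequence for $f$ from its beginning. To execute a move belonging to probe $q$, repeat $q$ until the answer is $f(q)$. Every other answer is a deviation. End the phase immediately after its $H$th deviation.

The classes charged by a deviation held at least half of the weight when the phase began. Since then, each weight has been multiplied by a number in $[\exp(-\delta),1]$. Their current share is therefore at least
$$\frac1{1+\exp(\delta)}\ge\frac12-\frac\delta4.$$
Also $1-\exp(-\eta)\ge\eta(1-\delta/2)$, and
$$\Big(\frac12-\frac\delta4\Big)\Big(1-\frac\delta2\Big)\ge\frac1W+\frac\delta2.$$
Each deviation thus multiplies the total weight by at most $\exp(-\eta(1/W+\delta/2))$. After $u$ deviations,
$$d(c)\ge\Big(\frac1W+\frac\delta2\Big)u-\frac{H\ln M}{\delta}\qquad\text{for every }c. \tag{3}$$

Suppose $t$ steps have been taken in all. The other $t-u$ steps form at most $u/H+1$ initial segments of the given sequences. For $y\in\mathcal Y$, the total charge $\mu$ therefore satisfies
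$$y\cdot\mu\ge t-u-\Lambda\Big(\frac uH+1\Big)+\Big(1+\frac{W\delta}2\Big)u-\frac{WH\ln M}{\delta}.$$
The coefficient of $u$ is nonnegative by the choice of $H$. Finally, $WH\le2\Lambda/\delta+W$ gives the stated bound. $\square$

### 3.2 Boolean Tables of Slope Three

For a Boolean table, let $\lambda(A)$ be the least integer $\Lambda$ such that every labelling has an infinite probe sequence with lag at most $\Lambda$ on the indicators of triples. No virtual steps are allowed here. Set $\lambda(A)=\infty$ if there is no such integer. In this definition all answers are known in advance.

**Theorem 7** (Characterisation) *For every Boolean table,*
$$\liminf_{e\to\infty}\big(\mathrm{OPT}_A(e)-3e-2\big)\ge\lambda(A),$$
*and for every $e\ge0$,*
$$\mathrm{OPT}_A(e)\le3(e+1)+108(\lambda(A)+3)\ln M.$$

*Proof* Suppose $\mathrm{OPT}_A(e)\le3e+2+\beta$ for an integer $\beta$ and infinitely many $e$. Fix a labelling and use it to answer the first $e$ probes of an optimal strategy. At each time $t\le e$ all classes are live. For the indicator $y$ of any triple, Lemma 2 gives
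$$3e+2+\beta\ge t+3(e+1)-y\cdot\mu-1.$$
Hence $y\cdot\mu\ge t-\beta$. There are arbitrarily long sequences of lag at most $\beta$, so König's lemma gives an infinite one.

For the upper bound, assume $\lambda(A)<\infty$ and apply Theorem 6 with $W=3$. The resulting lag is at most $K=108(\lambda(A)+3)\ln M$. Let $t$ be the first time at which at most two classes are live. Choose three classes that were live one step earlier, including all those still live. Each has at most $e+1$ charges, so their total demand is at most $3(e+1)-t+K$. That many further separating probes finish the game. $\square$

### 3.3 A Worked Example

*Example 1* (Thresholds) The classes are $0,\dots,M-1$, and probe $x\in\{0,\dots,M-2\}$ asks whether $c\le x$.

If a labelling is not monotone, two of its answers contradict each other. Together they charge every class. If it is monotone, it belongs to a class $c$, and the one or two probes adjacent to $c$ together charge every other class.

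Alternating the chosen probes gives every triple at least $2\lfloor t/2\rfloor$ charges in $t$ steps. Thus $\lambda(A)\le1$. Theorem 7 and (1) give $\mathrm{OPT}_A(e)=3e+\Theta(\log M)$ for all budgets.

## 4 A Uniform All-Budget Law

### 4.1 Pacing a Fractional Cover

We must turn the cover (2) into a sequence whose every prefix is nearly as efficient as the cover. The rates $x_v$ can be exponentially small, so the rounding bound must be independent of their ratios and of the sequence length. For a vector $z$ and an index set $S$, write $z(S)=\sum_{i\in S}z_i$.

**Lemma 8** (Pacing) *Let $R\ge\max\{n,3\}$ be an integer, let $\mathcal S$ be a family of at most $R$ subsets of $[n]$, and let $x\in(0,\infty)^n$. There are integer vectors $N_s$, $s\ge0$, coordinatewise nondecreasing in $s$ and with $N_0=0$, such that*
$$|N_s(S)-s\,x(S)|\le C_0\sqrt{|S|}\,\ln R\qquad\text{for all }s\ge0,\ S\in\mathcal S.$$
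*Here $C_0\ge1$ is an absolute constant.*

*Proof sketch.* Group comparable rates and schedule the groups from slowest to fastest. Round each group randomly, with a small bias against the gradient of an exponential potential left by the slower groups. That gradient changes little on the time scale of the new group. Appendix A gives the full proof. $\square$

### 4.2 The Upper Law

**Theorem 9** (Uniform law) *For every table of slope $\alpha>2$ and every $e\ge0$,*
$$0\le\Delta_A(e)\le C\,(1-2/\alpha)^{-2}\sqrt{\alpha M}\,\ln^2M,$$
*where $C$ is absolute. In particular, $\Delta_A(e)=O(\sqrt{\alpha M}\ln^2M)$ for every Boolean table.*

*Proof* Fix a labelling and a cover (2), and index its support by $[n]$, where $n\le M$. Let $S_c$ be the set of these moves that charge $c$, so $x(S_c)\ge1$. Put
$$L=C_0\ln(M+1),\qquad \rho=L\sqrt{\alpha/M}.$$
Apply Lemma 8 to the sets $S_c$ and $[n]$, obtaining $N_s$.

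A class charged by many moves can have a large rounding error. We offset this with a head start that benefits the same classes. Apply the lemma again with all rates equal to one, and take its vector $P$ at time $\rho$. Then $P$ is a nonnegative integer vector, and $\big|P(S)-\rho|S|\big|\le L\sqrt{|S|}$ for each of our sets. Consequently
$$(P+N_s)(S_c)\ge s+\rho|S_c|-2L\sqrt{|S_c|}\ge s-L^2/\rho,$$
$$(P+N_s)([n])\le\alpha s+\rho M+2L\sqrt M.$$

List the moves of $P$, then those of $N_1$, then those of $N_2-N_1$, and so on. For any prefix, of length $t$, there is an integer $s\ge0$ such that every class has at least $s-L^2/\rho$ charges and
$$t\le\alpha(s+1)+\rho M+2L\sqrt M.$$
On the vectors $\alpha\mathbf1_{\{c\}}$, the lag is therefore at most
$$\alpha+\rho M+2L\sqrt M+\alpha L^2/\rho\le5L\sqrt{\alpha M}.$$

Theorem 6, with $W=\alpha$, gives a procedure with lag at most $K=O((1-2/\alpha)^{-2}\sqrt{\alpha M}\ln^2M)$ on these vectors. After $\lceil\alpha(e+1)+K\rceil$ steps it has charged every class at least $e+1$ times. Apply Lemma 3. $\square$

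### 4.3 Matching Tables

**Proposition 10** (Sharpness) *Let $g\ge1$ and $h\ge3$ be integers, and put $n=2^h$. There is a Boolean table with $M=2g(n-1)+1$ and $\alpha=2g+1$ such that*
$$\Delta_A(e)\ge g\sqrt{e+1}\qquad\text{whenever }e+1\le n/6.$$
*Hence $\max_e\Delta_A(e)\ge\sqrt{\alpha M}/7$. If $g=1$, then also $\Delta_A(e)\ge\sqrt M/12$ for every larger budget.*

*Proof* The classes are an *anchor* and the triples $(i,u,\sigma)$ with $i\in[g]$, $u\in\mathbb F_2^h\setminus\{0\}$ and $\sigma\in\mathbb F_2$. We call $i$ the *copy*. For $z\in\mathbb F_2^h$, put
$$S_{i,z}=\{(i,u,\sigma):\langle u,z\rangle\ne\sigma\}.$$
The probes are the indicators of the nonempty subsets of these sets.

*Slope.* Weight 1 on the anchor and $1/(n-1)$ elsewhere is a witness of total $2g+1$. Suppose a witness had larger total. Some copy would have weight greater than 2. Each of its classes lies in half of its sets $S_{i,z}$, so one of those sets would have weight greater than 1. A minimal subset of weight greater than 1 has weight at most 2. Both answers to that probe would charge weight greater than 1, a contradiction.

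*Imbalance.* Consider $t\le n/2$ probes in copy $i$, all answered 0. Enlarge each to a set $S_{i,z}$, which can only add charges, and let $m(z)$ be the resulting multiplicities. Put $\widehat m(u)=\sum_zm(z)(-1)^{\langle u,z\rangle}$. The two classes with parameter $u$ now receive $(t\pm\widehat m(u))/2$ charges. Parseval's identity gives
$$\sum_{u\ne0}\widehat m(u)^2=n\sum_zm(z)^2-t^2\ge t(n-t).$$
Thus some $u\ne0$ has
$$|\widehat m(u)|\ge\sqrt{t/2}. \tag{4}$$

*Small budgets.* Answer 0 until the first step $t$ at which this answer would leave only the anchor live. The pair bound, applied just before that step, gives $\mathrm{OPT}_A(e)\ge t+e$.

Let $t_i$ of these $t$ probes belong to copy $i$. Answered 0, they charge each class of that copy at least $e+1$ times, so $t_i\ge2(e+1)$. If $t_i\le n/2$, then (4) improves this to
$$t_i\ge2(e+1)+\sqrt{e+1}.$$
If $t_i>n/2$, the same inequality follows from $e+1\le n/6$. Summing over the copies proves the first claim. Taking $e+1=\lfloor n/6\rfloor\ge n/8$, and using $\alpha M\le6g^2n$, proves the second.

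*Large budgets for $g=1$.* Answer 0 to the first $t=\lfloor n/6\rfloor\le e$ probes. By (4), one non-anchor class has at most $(t-\sqrt{t/2})/2$ charges. Another, with a different parameter $u$, has at most $t/2$. Lemma 2 applied to these two classes and the anchor gives $\Delta_A(e)\ge\sqrt{t/8}\ge\sqrt M/12$. $\square$

### 4.4 A Budget-Independent Certificate

**Corollary 11** (Portable bounds) *If $\alpha\ge3$, the value of $\alpha$, and hence both bounds of Theorem 9 for all budgets, has a certificate that can be found and checked in time $M^{O(\log Q)}$.*

*Proof* Let $y$ be an optimal witness, dual feasible for a labelling $f$. On each probe, the classes agreeing with $f$ carry at least two thirds of its weight. Sample $\ell=\lfloor18\ln Q\rfloor+1$ classes from $y/\alpha$. On a given probe, $f$ fails to have a strict majority with probability at most $\exp(-\ell/18)<1/Q$. Hence $f$ is the plurality labelling of some $\ell$ classes.

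The certificate consists of $y$ and a cover of total $\alpha$ for each of the at most $M^\ell$ such labellings, with ties broken in a fixed way. Linear programming finds these objects, and checking them requires only linear inequalities. $\square$

## 5 The Parity Family

For $k\ge2$, the table $P_k$ has classes $c\in\mathbb F_2^k$, probes $q\in\mathbb F_2^k\setminus\{0\}$, and outputs $\langle q,c\rangle$. For a sequence of probes, write
$$F_t(c)=\sum_{i\le t}(-1)^{\langle q_i,c\rangle}.$$
If all answers are 0, class $c$ has $(t-F_t(c))/2$ charges. Only large *positive* values of $F_t$ harm the learner. This asymmetry is what permits an error below $\sqrt M$.

### 5.1 A Moment Lower Bound

**Lemma 12** (Switching to a triple) *If the integers $j,t$ satisfy $1\le j\le t\le2e$ and $(4t/j)^{j+1/2}\le2^k/6$, then*
$$\mathrm{OPT}_{P_k}(e)\ge3e+2+\tfrac14\sqrt{tj}.$$

*Proof* Pad an optimal strategy to constant depth, which exceeds $t$, and answer its first $t$ probes with 0. Write $F=F_t$, and take expectations over a uniform class.

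The moment $\mathbb EF^p$ counts index $p$-tuples whose probes sum to zero. Odd moments are therefore nonnegative. Counting tuples in which $j$ indices each occur twice gives
$$\mathbb EF^{2j}\ge\binom tj\frac{(2j)!}{2^j}\ge\sigma^{2j},\qquad \sigma=\tfrac12\sqrt{tj}.$$
For $F_+=\max\{F,0\}$, it follows that
$$\mathbb EF_+^{2j+1}\ge\tfrac12\mathbb E|F|^{2j+1}\ge\tfrac12\sigma^{2j+1}.$$
If at most one nonzero class had $F>\sigma/2$, the left side would be at most
$$(\sigma/2)^{2j+1}+2^{1-k}t^{2j+1}\le\big(\tfrac18+\tfrac13\big)\sigma^{2j+1},$$
a contradiction. Two nonzero classes therefore have fewer than $t/2-\sigma/4$ charges each, and both are live. Apply Lemma 2 to them and the zero class. $\square$

### 5.2 A Sequence with Small Positive Bias

**Lemma 13** (One-sided sequence) *There is an infinite sequence of probes of $P_k$ such that*
$$F_t(c)\le12k\,2^{k/3}\qquad\text{for all }t\ge0,\ c\ne0.$$

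*Proof* Put $h=\lceil k/3\rceil$, $\nu=2^h$ and $G=\mathbb F_\nu\times\mathbb F_{\nu^2}$. Write $\bar x=x^\nu$, and let $\chi(z)=(-1)^{\operatorname{Tr}z}$, where the trace is from $\mathbb F_\nu$ to $\mathbb F_2$. The characters of $G$ are
$$\psi_{u,v}(z,x)=\chi(uz+\bar vx+v\bar x),\qquad (u,v)\in G.$$
We construct a sequence in $G$ along which every nontrivial character has all prefix sums at most $7h\nu$.

*Blocks.* For $a\in\mathbb F_\nu\setminus\{0\}$, let
$$B_a=\{(x\bar x/a,\;x):x\ne0\},\qquad\text{and let}\quad B_0=\{(z,0):z\ne0\}.$$
These blocks partition $\{(z,x):z\ne0\}$.

The norm $x\bar x$ takes each nonzero value of $\mathbb F_\nu$ exactly $\nu+1$ times. Hence $\sum_x\chi(bx\bar x)=-\nu$ for nonzero $b\in\mathbb F_\nu$. Substituting $x+v/b$ for $x$ gives
$$\sum_x\chi(bx\bar x+\bar vx+v\bar x)=-\nu\,\chi(v\bar v/b).$$
For $a\ne0$, it follows that
$$\sum_{B_a}\psi_{u,v}=\begin{cases}-\nu\chi(aw)-1,&u\ne0,\ \text{where }w=v\bar v/u,\\-1,&u=0,\ v\ne0.\end{cases} \tag{5}$$

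*Order within a block.* A block with $a\ne0$ has fewer than $\nu^2$ elements. In a uniformly random order, each prefix sum of a nontrivial character has mean at most $\nu$, by (5). It exceeds $4h\nu$ with probability at most $\exp(-9h^2/2)<\nu^{-5}$. There are fewer than $\nu^5$ choices of character and prefix. We can therefore fix an order in which all these sums are at most $4h\nu$. Any order of $B_0$ has the same property.

*Order of the blocks.* Fix a basis of $\mathbb F_\nu$ over $\mathbb F_2$. Let $a_i$ be the element whose coordinates are the binary digits of $i$, and put $H_j=\{a_i:0\le i<2^j\}$. *Pass $j$* lists
$$B_{a_1},B_{a_2},\dots,B_{a_{2^j-1}}.$$
The sequence begins with a preamble consisting of passes $1,\dots,h$. It then repeats forever the cycle formed by pass $h$ followed by $B_0$.

A cycle lists the complement of a subgroup, so every nontrivial character has nonpositive sum on it. It suffices to consider the preamble and the first cycle. We claim that the character sum is at most $3h\nu$ whenever one of their blocks begins. For $u=0$ this follows directly from (5).

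For $u\ne0$, the sum is at most $-\nu Y$, where $Y$ adds $\chi(aw)$ over the completed blocks. Insert the missing term $\chi(a_0w)=1$ at the start of each pass begun, and call the new sum $Y'$. Then $Y\ge Y'-(h+1)$.

Let $\ell$ be the largest index such that $a\mapsto\chi(aw)$ is trivial on $H_\ell$. The contributions to $Y'$ are as follows.

- A complete pass $j$ contributes $2^j$ if $j\le\ell$, and zero otherwise.
- An incomplete pass with $j\le\ell$ contributes a nonnegative amount.
- In a pass with $j>\ell$, the terms come in runs of $2^\ell$ equal signs, and the runs cancel in consecutive pairs. An incomplete pass therefore contributes at least $-2^\ell$.

If $\ell\ge1$, the loss in the last case is offset by pass $\ell$, which is already complete. Thus $Y'\ge-1$ in all cases, and $Y\ge-(h+2)\ge-3h$. This proves the claim. Adding a prefix of one block gives $7h\nu$.

*Restriction to dimension $k$.* Embed $\mathbb F_2^k$ linearly in the character group of $G$. Each element of $G$ then defines a linear functional on $\mathbb F_2^k$. Delete the zero functionals, which contribute $+1$ to every sum. Infinitely many terms remain, because the original sums are bounded above. Finally, $7h\nu\le12k2^{k/3}$. $\square$

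### 5.3 The Parity Law

**Theorem 14** (Parities at every budget) *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $e\ge0$, with $E=\min\{e,2^{2k/3}\}$,*
$$c\left(k+\sqrt{\frac{kE}{\log(2+E/k)}}\right)\le\mathrm{OPT}_{P_k}(e)-3e\le C\min\big\{k+\sqrt{ke},\;k^2\,2^{k/3}\big\}.$$
*In particular, $\mathrm{OPT}_{P_k}(e)=3e+2^{k/3+O(\log k)}$ for every $e\ge2^{2k/3}$.*

*Proof* We first bound $\lambda(P_k)$. Extend a labelling $f$ by $f(0)=0$.

If $f$ is not linear, there are nonzero probes $q,q',q+q'$ whose labels sum to 1. Every class disagrees with one of these labels. Cycling through the three probes has lag at most 2 on triples.

If $f$ belongs to a class $c_0$, use the sequence of Lemma 13. Class $c\ne c_0$ receives $(t-F_t(c+c_0))/2$ charges, and every triple contains two such classes. Hence $\lambda(P_k)\le12k2^{k/3}$.

Theorem 7 gives the second upper bound. Together with Lemma 2 it shows that $\alpha=3$, so Proposition 4 gives the first.

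For the lower bound, (1) supplies the term $k$. This also suffices if $E\le k$ or $k<16$. Otherwise put
$$t=\lfloor E/16\rfloor,\qquad L=\log_2(8E/k)\ge3,\qquad j=\max\{1,\lfloor k/(8L)\rfloor\}.$$
Then $j\le t$, $t\ge E/32$ and $j\ge k/(16L)$. If $j=1$, then $(4t)^{3/2}\le2^k/8$. If $j>1$, then $4t/j\le(L/2)2^L\le2^{2L}$, so
$$(4t/j)^{j+1/2}\le2^{3jL}\le2^{3k/8}\le2^k/6.$$
Lemma 12 now gives the remaining term. $\square$

### 5.4 The Remaining Instance

**Proposition 15** (Five bits and two errors) $\mathrm{OPT}_{P_5}(2)=12$.

*Proof* In a strategy padded to depth 11, each class accounts for $1+11+\binom{11}2=67$ answer sequences. These must be distinct for distinct classes, but $32\cdot67>2^{11}$.

For the upper bound, identify the classes with the kernel of a binary $4\times9$ matrix having distinct nonzero columns. This code has dimension 5 and distance at least 3. Ask its nine coordinates.

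The live classes correspond to error patterns of weight at most two, and any two patterns differ in at least three positions. If the zero pattern is live, it is the only one. Otherwise the patterns have disjoint nonempty supports. At most one has weight one, and at most four have weight two. Any subset of the live classes can be separated from the rest by adding one coordinate from each of its supports.

The worst state has one class $x$ of demand two and four classes of demand one. Separate $x$ and one other class from the remaining three. One answer leaves a pair with demands two and one. The other leaves four classes of demand one. Two more probes suffice in either case. $\square$

## 6 Related Work

*Searching with lies.* The slope three and the use of three surviving candidates go back to Berlekamp [2]. Comparison questions are studied in [3, 4], small sets in [7], and questions with short descriptions in [21]. Lemma 2 is the weighted form of the isolation argument in [1]. The anchor in Proposition 10 follows the set-cover reduction used there.

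*Query learning.* Hegedüs [9] bounds noiseless query complexity by the extended teaching dimension, within a factor $\log M$. Arunachalam, Gilani and Mande [10] study a fractional version closely related to $\alpha$. Guillory and Bilmes [8] give multiplicative guarantees under adversarial noise. Theorem 6 uses the same idea of playing against a majority labelling, but its logarithmic loss affects only the additive term.

*Discrepancy.* Lemma 8 is a rearrangement statement of Steinitz type for few distinct vectors. Its exponential potential comes from balancing games [12]. Banaszczyk's method [13] gives bounds that grow with the logarithm of the sequence length, which here would introduce a dependence on $e$. The length-independent theorem in [14] concerns the Euclidean norm, whereas we need a bound for each class. Estimate (4) is the usual Hadamard lower bound for discrepancy.

*Codes and second eigenvalues.* Lemma 12 uses a standard moment argument of the kind underlying bounds on codes of distance near half their length [17, Chapter 17; 19]. The cube-root scale also occurs for second eigenvalues of dense graphs [18]. Our blocks are, after a change of coordinates, the conics in Denniston's construction [15]. Sums of maximal arcs were used to construct codes near the Griesmer bound in [16]. Those constructions concern individual sets. Lemma 13 controls every prefix of one infinite sequence, as Theorem 7 requires.

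## 7 Limitations

The worst-case bounds and the large-budget parity bounds each leave a factor $O(\log^2M)$. They do not give exact values. For slopes above three, sharpness is proved at budgets up to order $M/\alpha$. This establishes the worst error over all budgets, but not the limiting error for those slopes.

Theorem 9 deteriorates as $\alpha$ approaches two and does not cover $\alpha=2$. These slopes occur only for many-valued tables. The certificate of Corollary 11 is quasi-polynomial in the table, and we do not analyse the running time of the learners.

## 8 Conclusion

Every Boolean table obeys an all-budget law with additive error $O(\sqrt{\alpha M}\log^2M)$, and the square root is necessary. At slope three, the error is governed by how evenly probes can be ordered against fixed answers. For parities this ordering problem has exponent one third, which explains why no isolation witness gives their law in large dimension.

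## A Proof of the Pacing Lemma

Enlarging $C_0$ if necessary, assume that $R$ exceeds a sufficiently large absolute constant. Put $K=10\sqrt{\ln R}$ and $\gamma=R^{-7}$. Unmarked norms are Euclidean. We may ignore the condition $N_0=0$, since subtracting $N_0$ afterwards at most doubles the error.

### A.1 Rounding at One Scale

Let $|J|\le R$, and fix at most $3R$ *test vectors* in $\mathbb R^J$. We use two facts.

**(a)** Every $z\in\mathbb R^J$ has an integer rounding $P$ with $\|P-z\|_\infty\le1$ and $|v\cdot(P-z)|\le K\|v\|$ for each test vector $v$.

**(b)** Let $P\le P'$ be integer vectors with $\|P'-P\|_1\le2R^3$, and let $\tau_0\in[0,1]$. Put $z_\tau=(1-\tau)P+\tau P'$. There is a nondecreasing integer path $Z_\tau$ from $P$ to $P'$ such that
$$|v\cdot(Z_\tau-z_\tau)|\le K\|v\|$$
for every test vector and every $\tau\in[0,1]$. Each jump raises one coordinate by one. The jumps are more than $\gamma$ away from each other and from $0$, $1$ and $\tau_0$.

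To prove these, take $\theta$ uniform in $[0,1)^J$. The coordinates of $\lfloor z+\theta\rfloor-z$ are independent, have mean zero, and have ranges of length at most one. Thus
$$\Pr\big[\,|v\cdot(\lfloor z+\theta\rfloor-z)|>K\|v\|/2\,\big]\le2R^{-50}. \tag{6}$$
A union bound gives (a).

For (b), put $Z_\tau=\lfloor z_\tau+\theta\rfloor$ and $d_i=P'_i-P_i$. Coordinate $i$ has $d_i$ jumps, spaced $1/d_i>\gamma$ apart. Its expected number of jumps in an interval of length $\ell$ is at most $d_i\ell$. By independence, the separation requirement fails with probability at most
$$\gamma(2R^3)^2+6\gamma(2R^3)=O(1/R).$$
With probability $1-O(1/R)$, no event in (6) occurs for any test vector at any multiple of $\gamma$. Between consecutive multiples there is at most one jump, and $z_\tau$ moves by at most one in $\ell_1$. The additional error is at most $2\|v\|\le K\|v\|/2$. This proves (b).

### A.2 Combining the Scales

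Partition the indices according to $\lfloor\log_Rx_i\rfloor$ modulo 10. Treating the ten parts separately costs only a constant factor. We may therefore assume that the indices form groups $J_1,J_2,\dots$, with
$$\rho_j\le x_i<R\rho_j\quad(i\in J_j),\qquad \rho_{j+1}\ge R^{10}\rho_j.$$
Put $\delta_j=R/\rho_j$.

Let $\mathcal A$ consist of the vectors $\pm\mathbf1_S/\sqrt{|S|}$ for nonempty $S\in\mathcal S$. Write $a_J$ for the restriction of $a$ to $J$. All nonzero entries of a vector $a\in\mathcal A$ have equal absolute value, so
$$\|a\|_\infty\|a_J\|\le\|a_J\|^2. \tag{7}$$

We schedule the groups in order. If $I$ is the set of indices already scheduled, let $b(s)=(N_s-sx)_I$ and define
$$\omega_a(s)=\exp\big(a_I\cdot b(s)-100K^2\|a_I\|^2\big).$$
After group $j$ we maintain two invariants.

1. Each jump raises one coordinate by one, and distinct jumps are more than $\gamma\delta_j$ apart.
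2. $\sum_{a\in\mathcal A}\omega_a(s)\le2R$ for every $s\ge0$.

Initially there are no jumps and every $\omega_a$ equals one.

*Variation of the old weights.* Consider the next group $J=J_j$. Divide time into closed windows $[s_h,s_{h+1}]$, where $s_h=h\delta_j$. Each window contains at most one old jump, because $\delta_j<\gamma\delta_{j-1}$. The total drift of the old coordinates in a window is at most $R^2\rho_{j-1}\delta_j\le1$. For $j=1$ both statements are vacuous. Hence $\|b(s')-b(s)\|_1\le2$ for $s,s'$ in one window, and
$$|\omega_a(s')-\omega_a(s)|\le7\|a\|_\infty\,\omega_a(s).$$

Call $a$ *light* if $10K\|a_J\|\le1$. Define
$$g(s)=\sum_{a\text{ light}}\omega_a(s)a_J,\qquad V(s)=\sum_{a\text{ light}}\omega_a(s)\|a_J\|^2.$$
By (7), for $s,s'$ in one window,
$$\sum_{a\text{ light}}|\omega_a(s')-\omega_a(s)|\,\|a_J\|\le7V(s). \tag{8}$$

*Scheduling the new group.* Put $g_h=g(s_h)$ and $u_h=-2Kg_h/\|g_h\|$, with $u_h=0$ if $g_h=0$. Use (a) to round $s_hx_J+u_h$ to an integer vector $P_h$. The test vectors are all the $a_J$, together with $g_h$ and, when $h\ge1$, $g_{h-1}$.

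Each coordinate of $P_{h+1}-P_h$ lies between $R-4K-2\ge0$ and $R^2+4K+2\le2R^2$. We can therefore join $P_h$ to $P_{h+1}$ by (b), with time rescaled to the window. Use the test vectors $a_J$ and $g_h$, and let $\tau_0$ mark the old jump if there is one. This preserves the first invariant.

At time $s=s_h+\tau\delta_j$, the new error $\beta=(N_s-sx)_J$ has the form
$$\beta=(1-\tau)u_h+\tau u_{h+1}+\xi,$$
where $|v\cdot\xi|\le2K\|v\|$ for $v=g_h$ and for every $v=a_J$. In particular,
$$|a_J\cdot\beta|\le4K\|a_J\|. \tag{9}$$

We have $g_h\cdot u_h=-2K\|g_h\|$ and
$$g_h\cdot u_{h+1}\le-2K\|g_h\|+4K\|g_{h+1}-g_h\|.$$
By (8), $\|g_{h+1}-g_h\|\le14V(s)$. Since $g_h\cdot\xi\le2K\|g_h\|$, it follows that $g_h\cdot\beta\le56KV(s)$. Replacing $g_h$ by $g(s)$ costs at most $28KV(s)$, by (8) and (9). Thus
$$g(s)\cdot\beta\le84KV(s). \tag{10}$$

*Change in the potential.* Including $J$ multiplies $\omega_a(s)$ by $\exp(z-p)$, where $z=a_J\cdot\beta$ and $p=100K^2\|a_J\|^2$.

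If $a$ is not light, (9) gives $z\le40K^2\|a_J\|^2\le p$, so its weight does not increase.

If $a$ is light, then $|z|\le2/5$ and $p\le1$. Using $\exp(z)\ge2/3$ and (9), we obtain
$$\exp(z-p)\le\exp(z)(1-p/2)\le1+z+z^2-p/3\le1+z-17K^2\|a_J\|^2.$$
The light weights therefore increase in total by at most $g(s)\cdot\beta-17K^2V(s)$. This is nonpositive by (10), since $K\ge5$. The second invariant is preserved.

Once all groups are scheduled, that invariant gives
$$a\cdot(N_s-sx)\le100K^2+\ln(2R)=O(\ln R)$$
for every $a\in\mathcal A$ and every $s\ge0$. This proves Lemma 8. $\square$

## References

[1] Lex, V.: Proof-carrying optimality for finite identification under bounded adversarial answer errors. Preprint (2026). doi:10.21203/rs.3.rs-11052076/v1

[2] Berlekamp, E.R.: Block coding for the binary symmetric channel with noiseless, delayless feedback. In: Error Correcting Codes, pp. 61–88. Wiley (1968)

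[3] Rivest, R.L., Meyer, A.R., Kleitman, D.J., Winklmann, K., Spencer, J.: Coping with errors in binary search procedures. J. Comput. Syst. Sci. **20**, 396–404 (1980)

[4] Spencer, J., Winkler, P.: Three thresholds for a liar. Combin. Probab. Comput. **1**, 81–93 (1992)

[5] Pelc, A.: Searching games with errors: fifty years of coping with liars. Theoret. Comput. Sci. **270**, 71–109 (2002)

[6] Maharjan, R., Watson, T.: Complexity of fault tolerant query complexity. In: FSTTCS, LIPIcs 250, 26:1–26:11 (2022)

[7] Fraknói, Á.X., Márton, D.Á., Simon, D.G., Lenger, D.A.: On the Rényi–Ulam game with restricted size queries. Discrete Optim. **48**, 100772 (2023)

[8] Guillory, A., Bilmes, J.: Simultaneous learning and covering with adversarial noise. In: ICML, pp. 369–376 (2011)

[9] Hegedüs, T.: Generalized teaching dimensions and the query complexity of learning. In: COLT, pp. 108–117 (1995)

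[10] Arunachalam, S., Gilani, A.S., Mande, N.S.: Optimal quantum-classical separations for exact learning. arXiv:2609.38073 (2026)

[11] Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Inform. Comput. **108**, 212–261 (1994)

[12] Spencer, J.: Balancing games. J. Combin. Theory Ser. B **23**, 68–74 (1977)

[13] Banaszczyk, W.: On series of signed vectors and their rearrangements. Random Struct. Algorithms **40**, 301–316 (2012)

[14] OpenAI: The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math (2026)

[15] Denniston, R.H.F.: Some maximal arcs in finite projective planes. J. Combin. Theory **6**, 317–319 (1969)

[16] Rousseva, A., Landjev, I.: Linear codes close to the Griesmer bound and the related geometric structures. Des. Codes Cryptogr. **87** (2019)

[17] MacWilliams, F.J., Sloane, N.J.A.: The Theory of Error-Correcting Codes. North-Holland (1977)

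[18] Räty, E., Sudakov, B., Tomon, I.: Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070 (2023)

[19] Pang, J.C.-J., Mahdavifar, H., Pradhan, S.S.: New bounds on the size of binary codes with large minimum distance. arXiv:2202.03472 (2022)

[20] Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. **58**, 13–30 (1963)

[21] Gupta, M., Guruswami, V., Zhang, R.Y.: Binary error-correcting codes with minimal noiseless feedback. arXiv:2212.05673 (2022)
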